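# Evolutionary stability under well-behaved dynamics: two players versus three

Claude

*Autonomous unpublished manuscript*

**Abstract**

A globally evolutionarily stable strategy earns more than the population average at every other population state. We ask whether some well-behaved dynamic always finds it. Here "well-behaved" means a locally Lipschitz function of the current state and payoffs of a single population that satisfies Nash stationarity and positive correlation. In symmetric two-player games the answer is yes: under the target projection dynamic every evolutionarily stable strategy (ESS) is exponentially stable, and a global ESS attracts all solutions. With at least three players and five actions the answer is no: every well-behaved dynamic fails on an open set of games, from all initial states outside a set of arbitrarily small volume. We also show that in two-player games every ESS is asymptotically stable under the Brown-von Neumann-Nash dynamic, while an ESS can be unstable under the Smith dynamic.

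## 1. Introduction

The central solution concept of evolutionary game theory is the evolutionarily stable strategy (ESS) of Maynard Smith and Price (1973). Its dynamic justification comes from the replicator dynamic, under which every ESS is asymptotically stable (Taylor and Jonker, 1978; Hofbauer et al., 1979). A *global* ESS, one that beats the population average at every other state, attracts all interior solutions.

As a model of human behavior, the replicator dynamic has a defect: an unused action is never tried, so play can come to rest away from equilibrium. Sandholm (2005) proposed to study *well-behaved* dynamics instead. They meet three requirements, made precise in Definition 2.1:

> BASIC SOLVABILITY: behavior responds in a Lipschitz continuous way to the current state and payoffs,
>
> NASH STATIONARITY: the population is at rest exactly when nobody can gain by switching,
>
> POSITIVE CORRELATION: any movement raises the average payoff, evaluated at current payoffs.

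The standard examples are the Brown-von Neumann-Nash (BNN) dynamic (Brown and von Neumann, 1950), the Smith dynamic (Smith, 1984), and the target projection dynamic (TPD) of Friesz et al. (1994). Tsakas and Voorneveld (2009) derived the TPD from optimization with a status-quo bias. They proved that an ESS of a two-player game is asymptotically stable under it if the ESS is interior or there are two actions, and regarded the general statement as unattainable.

This paper asks whether any well-behaved dynamic supports evolutionary stability as fully as the replicator dynamic does. We consider one population matched to play a finite symmetric game. The answer depends on the number of players in a match.

*With two players, the TPD does.* For every strength of the status-quo bias, every ESS is exponentially stable and every global ESS is globally exponentially stable (Theorem 3.1).

*With three or more players, no well-behaved dynamic does.* Given any such dynamic on at least five actions, we construct an open set of games in which a pure strategy is a strict equilibrium and a global ESS, and yet most solutions stay away from it forever (Theorem 3.2). "Most" can mean any fraction of the state space below one.

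We also obtain the following results for particular dynamics:

- under a well-behaved dynamic whose direction does not depend on the unit of payoffs, an ESS can be unstable if there are at least three players and five actions (Proposition 4.1), and some restriction on the dynamic is needed for this (Proposition 4.2),
- under the Smith dynamic, an ESS can be unstable even in a two-player game (Theorem 4.1),
- under the BNN dynamic, every ESS of a two-player game is asymptotically stable, but a global ESS need not attract all solutions (Theorem 4.2).

So among the three standard examples, only the TPD has the properties in Theorem 3.1.

Earlier positive results for these dynamics impose more than evolutionary stability. The global ones cover interior ESS of two-player games (Hofbauer, 2000) and stable games, whose payoff maps are monotone (Hofbauer and Sandholm, 2009). The local ones cover regular ESS (Sandholm, 2010a) and variants defined by negative (semi)definiteness (Zusai, 2020). Stability results for the TPD in optimization, such as those of Xia and Wang (2000), rest on monotonicity or symmetry. Convergence to every global ESS from interior states is known for the replicator dynamic, the projection dynamic and other Hessian dynamics (Mertikopoulos and Sandholm, 2018), which give up Nash stationarity or continuity. Theorem 3.2 shows that one of the three requirements has to be given up.

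On the negative side, particular dynamics have been designed to destabilize an ESS (Friedman, 1991; Hofbauer and Sandholm, 2009). The general nonconvergence theorems of Hofbauer and Swinkels (1996) and Hart and Mas-Colell (2003) use games without a global ESS. The closest relative of Theorem 3.2 is the theorem of Hofbauer and Sandholm (2011) that strictly dominated strategies can survive under every well-behaved dynamic satisfying a fourth condition, innovation. From them we take the method of finding a robust trap in a degenerate game and then perturbing the game. The observation that such dynamics favor rare actions is developed by Mertikopoulos and Viossat (2022).

Section 2 gives definitions and three auxiliary results. Section 3 proves the two main theorems. Section 4 turns to special classes of dynamics.

## 2. Notation and preliminaries

### 2.1. *Games and dynamics*

The actions are $0,1,\dots,n-1$, with $n\ge2$. Let $\Delta\subset\mathbb R^n$ be the unit simplex, $e_i$ its vertices, and $\mathbf 1$ the vector of ones. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $[\,\cdot\,]_+$ for the coordinatewise positive part.

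A *symmetric $d$-player game* is a list of payoffs $u(i;j_1,\dots,j_{d-1})$ that does not depend on the order of the opponents' actions $j_1,\dots,j_{d-1}$. These games form a finite-dimensional vector space. At the population state $x\in\Delta$, action $i$ earns
$$U_i(x)=\sum_{j_1,\dots,j_{d-1}}u(i;j_1,\dots,j_{d-1})\,x_{j_1}\cdots x_{j_{d-1}}.$$
For $d=2$ we have $U(x)=Ax$ for a matrix $A$. Every polynomial map $\Delta\to\mathbb R^n$ of degree at most $d-1$ arises from a symmetric $d$-player game, since terms of lower degree can be multiplied by powers of $\sum_ix_i=1$. A state $p$ is a *Nash equilibrium* if it maximizes $\langle\cdot,U(p)\rangle$ on $\Delta$, and is *strict* if it is the only maximizer.

**Definition 2.1.** A map $V:\Delta\times\mathbb R^n\to\mathbb R^n$ defines the dynamic $\dot x=V(x,U(x))$. It is ***well-behaved*** if it satisfies:

BASIC SOLVABILITY: $V$ is locally Lipschitz, $\sum_iV_i=0$, and $V_i(x,\pi)\ge0$ whenever $x_i=0$.

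NASH STATIONARITY: $V(x,\pi)=0$ if and only if $\langle x,\pi\rangle=\max_i\pi_i$.

POSITIVE CORRELATION: if $V(x,\pi)\ne0$, then $\langle V(x,\pi),\pi\rangle>0$.

As in Hofbauer and Sandholm (2011), the game enters only through the current payoff vector $\pi$. Basic solvability gives unique solutions that remain in $\Delta$. The other two conditions imply
$$\max_i\pi_i>\langle x,\pi\rangle\quad\Longrightarrow\quad\langle V(x,\pi),\pi\rangle>0.\tag{1}$$

Let $P$ be the Euclidean projection onto $\Delta$. The following dynamics are well-behaved (Sandholm, 2005, 2010b; Tsakas and Voorneveld, 2009):
$$\begin{aligned}
\text{TPD:}\quad&V(x,\pi)=P(x+k\pi)-x,\quad\text{for a fixed }k>0,\\
\text{BNN:}\quad&V_i(x,\pi)=[\pi_i-\langle x,\pi\rangle]_+-x_i\textstyle\sum_j[\pi_j-\langle x,\pi\rangle]_+,\\
\text{Smith:}\quad&V_i(x,\pi)=\textstyle\sum_jx_j[\pi_i-\pi_j]_+-x_i\sum_j[\pi_j-\pi_i]_+.
\end{aligned}$$
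In the TPD, a smaller $k$ represents a stronger status-quo bias.

### 2.2. *Evolutionary stability*

Given $p\in\Delta$, write
$$q(x)=\langle p-x,U(x)\rangle$$
for the advantage of $p$ over the population average at $x$. We call $p$ an ***ESS*** if $q(x)>0$ for all $x\ne p$ near $p$, a ***global ESS*** if $q(x)>0$ for all $x\neq p$, and ***neutrally stable*** if $q\ge0$ near $p$. Each condition implies that $p$ is a Nash equilibrium, and a global ESS is the only one.

For $d=2$, this definition of an ESS is equivalent to Maynard Smith's (Hofbauer et al., 1979). For $d\ge3$ it implies the usual definition by invasion barriers, so our counterexamples apply to both. An ESS is *regular* if it uses all its pure best responses and $DU(p)$ is negative definite on the tangent space of the face that they span. We never assume regularity.

The proofs of the three propositions in this section are in the Appendix.

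**Proposition 2.1.** *Let $p$ be an ESS of a symmetric two-player game. There are $\gamma,\rho>0$ such that $q(x)\ge\gamma\|x-p\|^2$ whenever $\|x-p\|\le\rho$ or $x$ is a best response to $p$. If $p$ is a global ESS, $\gamma$ can be chosen so that the inequality holds on all of $\Delta$.*

### 2.3. *Projections and barriers*

The next function is the Euclidean case of the Fenchel coupling of Mertikopoulos and Sandholm (2016).

**Proposition 2.2.** *Let $p\in\Delta$ and $\Phi(w)=\frac12\|w-p\|^2-\frac12\|w-P(w)\|^2$ for $w\in\mathbb R^n$.*

*(i) With $y=P(w)$, we have $\Phi(w)=\frac12\|y-p\|^2+\langle w-y,y-p\rangle$, and the last term is nonnegative.*

*(ii) $\Phi$ is differentiable, with gradient $P(w)-p$.*

*(iii) If $P(w^*)=p$, then $\Phi(w)\le\frac12\|w-w^*\|^2$.*

Consider a Lipschitz equation $\dot x=f(x)$ whose solutions remain in $\Delta$. A *barrier* is a maximum of finitely many $C^1$ functions, its *pieces*, on a relatively open set $O\subseteq\Delta$. It is *rising* at $x$ if every piece that attains the maximum at $x$ has a positive derivative in the direction $f(x)$.

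**Proposition 2.3.** *(i) Let $B_1,B_2$ be barriers and suppose that $K=\{x\in O:B_1(x)\ge b_1,\ B_2(x)\ge b_2\}$ is compact. If each $B_j$ is rising at all points of $K$ where $B_j=b_j$, then $K$ is forward invariant. It remains so for every such equation whose vector field is uniformly close enough to $f$.*

*(ii) If a barrier is rising at all points of a compact set, no solution stays in that set forever.*

## 3. Two players versus three

### 3.1. *Two players: follow the target*

Under the TPD, the state moves toward the target $y=P(x+kU(x))$. With linear payoffs, the point that is projected obeys a differential equation of its own, in which payoffs are evaluated at $y$. This lets us apply the ESS inequality to the target instead of the state. The same change of variables relates the two standard forms of neural firing-rate equations (Miller and Fumarola, 2012), and it leads to the normal map of Robinson (1992).

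**Theorem 3.1.** *Consider the TPD with any $k>0$ in a symmetric two-player game.*

*(i) If $p$ is an ESS, there are $C,\lambda>0$ such that all solutions starting sufficiently near $p$ satisfy*
$$\|x(t)-p\|\le Ce^{-\lambda t}\|x(0)-p\|\qquad\text{for all }t\ge0.\tag{2}$$

*(ii) If $p$ is a global ESS, such an estimate holds for all initial states in $\Delta$.*

*(iii) If $p$ is neutrally stable, it is Lyapunov stable.*

**Proof.** Replacing $A$ by $kA$ preserves the hypotheses, so let $k=1$. In each case $q(x)\ge\gamma\|x-p\|^2$ for $\|x-p\|\le\rho$. By Proposition 2.1 we can take $\gamma>0$ in (i), and $\gamma>0$, $\rho=\infty$ in (ii). In (iii) we take $\gamma=0$. Put $\lambda=\min\{\gamma,\frac12\}$ and $M=\max\{1,\|I+A\|\}$, using the operator norm.

Along a solution, let $w=(I+A)x$ and $y=P(w)$. Then $\dot x=y-x$, so
$$\dot w=(I+A)(y-x)=Ay-(w-y).$$
Let $L=\Phi(w)$. Nash stationarity gives $P(p+Ap)=p$, so Proposition 2.2 yields
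$$\tfrac12\|y-p\|^2\le L\le\tfrac12M^2\|x-p\|^2,\tag{3}$$
$$\dot L=\langle y-p,\dot w\rangle=-q(y)-\langle w-y,y-p\rangle.\tag{4}$$

Suppose $\|x(0)-p\|<\rho/M$, so that $L(0)<\rho^2/2$. While $L<\rho^2/2$, we have $\|y-p\|<\rho$ by (3). Then (4) and Proposition 2.2(i) give
$$\dot L\le-\gamma\|y-p\|^2-\langle w-y,y-p\rangle\le-2\lambda L.$$
Hence $L$ never reaches $\rho^2/2$, and $\|y(t)-p\|\le Me^{-\lambda t}\|x(0)-p\|$ for all $t\ge0$. Finally,
$$x(t)-p=e^{-t}(x(0)-p)+\int_0^te^{-(t-s)}(y(s)-p)\,ds.$$
As $\lambda\le\frac12$, this gives (2) with $C=1+2M$. In case (iii), $\lambda=0$ and (2) implies Lyapunov stability. $\square$

### 3.2. *Three players: beating the average is not enough*

**Theorem 3.2.** *Let $n\ge5$, $d\ge3$ and $\nu\in(0,1)$, and let $V$ be any well-behaved dynamic. There are a compact set $K\subset\Delta\setminus\{e_0\}$, with volume at least $(1-\nu)$ times that of $\Delta$, and a nonempty open set of symmetric $d$-player games, in each of which*

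*(i) $e_0$ is a strict Nash equilibrium and a global ESS,*

*(ii) every solution that starts in $K$ remains in $K$ forever.*

The idea is as follows. We build a game in which action $0$ always earns exactly the average, while the other actions, the mutants, chase each other around a cycle. Near $e_0$, Nash stationarity and continuity force the mutants to grow whenever one of them earns appreciably more than action $0$. So $e_0$ is out of reach as long as the chase continues. A small bonus for action $0$ then makes it a global ESS.

The difficulty is to keep the chase going under an arbitrary dynamic, with only quadratic payoffs. We do so by giving two of the mutants a small weight $\epsilon$, and by surrounding the equilibria with a tube on whose boundary payoffs stay bounded, however steep the game is.

**Proof.** Let $\epsilon\in(0,1]$, to be fixed in Step 2. Define
$$a=e_1-e_3,\qquad b=e_2-e_4,\qquad c=e_1+e_3+\epsilon(e_2+e_4)+\sum_{j\ge5}e_j,$$
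and, for $x\in\Delta$,
$$X=\langle a,x\rangle,\qquad Y=\epsilon\langle b,x\rangle,\qquad S=\langle c,x\rangle,\qquad R=\sqrt{X^2+Y^2}.$$
Then $R\le S\le1$ and $S\ge\epsilon(1-x_0)$. Let $E=\{x\in\Delta:x_1=x_3,\ x_2=x_4\}$. This is the set where $R=0$, and it does not depend on $\epsilon$. For $v\in\mathbb R^n$, write $v_a,v_b,v_c$ for its inner products with $a,b,c$.

STEP 1: THE BASE GAME. Consider the quadratic payoff map
$$G(x)=S(X-2Y)\,a+\epsilon S(Y+2X)\,b-R^2c.$$
It satisfies
$$G_0(x)=0,\qquad\langle x,G(x)\rangle=S(X-2Y)X+S(Y+2X)Y-R^2S=0.\tag{5}$$
Moreover,
$$\max\{G_1,G_3\}=S|X-2Y|-R^2,\qquad\max\{G_2,G_4\}=\epsilon\big(S|Y+2X|-R^2\big).$$
Since $(X-2Y)^2+(Y+2X)^2=5R^2$, one of the two absolute values is at least $\sqrt{5/2}\,R$. Therefore
$$0<R\le S\quad\Longrightarrow\quad\max_iG_i>0.\tag{6}$$

STEP 2: A CURVE THAT PAYOFFS CROSS OUTWARD. Let $x\in E$, $(\xi,\zeta)\ne(0,0)$ and $v=V(x,\xi a+\zeta b)$. The payoff vector $\xi a+\zeta b$ has average zero at $x$ and has a positive coordinate. By (1),
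$$\xi v_a+\zeta v_b>0.\tag{7}$$
In particular, $\xi v_a>0$ if $|\xi|=1$ and $\zeta=0$. As $E$ is compact, there is $h\in(0,1]$ such that $\xi v_a>0$ whenever $x\in E$, $|\xi|=1$ and $|\zeta|\le2h$. By this, (7) and compactness, we can fix $\epsilon\in(0,h/10]$ so small that, for all $x\in E$,
$$\xi v_a-2\epsilon\xi v_b>0\qquad\text{if }|\xi|=1,\ |\zeta|\le2h,\tag{8}$$
$$\xi v_a+\zeta v_b-4\epsilon\xi v_b>0\qquad\text{if }|\xi|\le1,\ h/2\le|\zeta|\le2h.\tag{9}$$

Define
$$H(\xi,\zeta)=(\zeta-2\epsilon\xi)^2+5\epsilon^2\xi^2,\qquad N(\xi,\zeta)=\max\{\xi^2,H(\xi,\zeta)/h^2\}.$$
On the compact curve $N=1$ we have $|\xi|\le1$ and $|\zeta|\le h+2\epsilon\le2h$. Where in addition $H=h^2$, we have $|\zeta|\ge\sqrt{h^2-5\epsilon^2}-2\epsilon\ge h/2$.

We claim that some $\tau_0\in(0,1]$ has the following property.

> $(*)$ Suppose $N(\xi,\zeta)=1$, and $\operatorname{dist}(x,E)$, $|\mu|$ and $|\tau|$ are at most $\tau_0$. Let $v=V(x,\xi a+\zeta b-\mu c)$. Then each piece of $N$ that equals $1$ at $(\xi,\zeta)$ has a positive derivative in the direction
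> $$D_\tau=\big(v_a-2\epsilon v_b+\tau\xi v_c,\ \ 2\epsilon v_a+\epsilon^2v_b+\tau\zeta v_c\big).$$

By continuity and compactness it suffices to check this for $x\in E$ and $\mu=\tau=0$. In that case the derivative of $\xi^2$ is twice the left side of (8). The derivative of $\zeta-2\epsilon\xi$ is $5\epsilon^2v_b$, so that of $H$ is
$$10\epsilon^2\big[(\zeta-2\epsilon\xi)v_b+\xi(v_a-2\epsilon v_b)\big]=10\epsilon^2\big[\xi v_a+\zeta v_b-4\epsilon\xi v_b\big].$$
Thus (8) and (9) prove the claim. Put $T=2/(\epsilon^2\tau_0)$.

STEP 3: GROWTH OF THE MUTANTS NEAR $e_0$. Let $\Pi$ be the set of vectors
$$T\big[(\alpha-2\beta)a+\epsilon(\beta+2\alpha)b-(\alpha^2+\beta^2)c\big],$$
where $\alpha^2+\beta^2\le1$ and $N\big(T(\alpha-2\beta),T\epsilon(\beta+2\alpha)\big)\ge1$. This set is compact, and the second condition excludes $\alpha=\beta=0$. The calculation leading to (6), with $(X,Y,S)=(\alpha,\beta,1)$, shows that every $\pi\in\Pi$ has $\pi_0=0<\max_i\pi_i$.

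By Nash stationarity, $V(e_0,\pi)\ne0$ for $\pi\in\Pi$. The coordinates of this vector sum to zero, and those with index $i\ne0$ are nonnegative. Hence $\langle c,V(e_0,\pi)\rangle>0$. By compactness, there is $\delta_0\in(0,1)$ such that
$$\langle c,V(x,\pi)\rangle>0\qquad\text{whenever }S(x)\le\delta_0\text{ and }\operatorname{dist}(\pi,\Pi)\le\delta_0.\tag{10}$$

STEP 4: THE TRAP. For $\delta\in(0,\delta_0]$, let $\Lambda=T/\delta^2$ and consider the payoff map $\Lambda G$. For $x\ne e_0$, put $\tau=1/(\Lambda S^2)$ and
$$\xi=\frac{X-2Y}{\tau S},\qquad\zeta=\frac{\epsilon(Y+2X)}{\tau S},\qquad\mu=\frac{R^2}{\tau S^2}.\tag{11}$$
Then $\Lambda G(x)=\xi a+\zeta b-\mu c$. Define the compact set
$$K=\{x\in\Delta:S\ge\delta,\ N(\xi,\zeta)\ge1\}.$$
We verify the conditions of Proposition 2.3(i).

Let $x\in K$ with $S=\delta$. Then $\tau=1/T$, and taking $(\alpha,\beta)=(X,Y)/S$ shows that $\Lambda G(x)\in\Pi$. So $\dot S>0$ by (10).

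Let $x\in K$ with $N=1$. By (11) and the bounds $|\xi|\le1$, $|\zeta|\le2$,
$$5R^2=\tau^2S^2(\xi^2+\zeta^2/\epsilon^2)\le5\tau^2S^2/\epsilon^2.$$
Since $\tau\le1/T$, it follows that
$$\mu\le\tau/\epsilon^2\le\tau_0/2,\qquad\operatorname{dist}(x,E)\le R/\epsilon\le\tau/\epsilon^2\le\tau_0/2.\tag{12}$$
With $v=\dot x$ we have $\dot X=v_a$, $\dot Y=\epsilon v_b$ and $\dot S=v_c$. Differentiating $\xi=\Lambda S(X-2Y)$ and $\zeta=\epsilon\Lambda S(Y+2X)$ gives $(\dot\xi,\dot\zeta)=\Lambda S\,D_\tau$. By $(*)$, $N$ is rising at $x$.

The constants $h,\epsilon,T$ do not depend on $\delta$. So each fixed $x\notin E$ belongs to $K$ for all small $\delta$. Since $E$ has volume zero, we can fix $\delta$ so that $K$ has the required volume.

STEP 5: THE BONUS. For $\eta>0$, consider the games with payoff maps
$$U=\Lambda G+\eta e_0+W,$$
where $W$ is the payoff map of any symmetric $d$-player game with all payoffs in $(-\eta/4,\eta/4)$. As $d\ge3$, these form an open set of symmetric $d$-player games. For small $\eta$, their vector fields are uniformly close to that of $\Lambda G$. Proposition 2.3(i) gives (ii).

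By (5), for every $x\ne e_0$,
$$\langle e_0-x,U(x)\rangle=\eta(1-x_0)+\sum_{j\ne0}x_j\big(W_0(x)-W_j(x)\big)\ge\frac\eta2(1-x_0)>0.$$
So $e_0$ is a global ESS. It is a strict equilibrium because $G(e_0)=0$. $\square$

Theorems 3.1 and 3.2 together give:

**Corollary 3.1.** *Let $n\ge5$ and $d\ge2$. There is a well-behaved dynamic under which every global ESS of every symmetric $d$-player game attracts almost all initial states if and only if $d=2$.*

**Remark 3.1.** Neither Nash stationarity nor continuity can be dropped from Theorem 3.2. The replicator dynamic lacks only the former, and $\sum_ip_i\ln(p_i/x_i)$ has derivative $-q(x)$ along its interior solutions. The projection dynamic (Sandholm et al., 2008) lacks only the latter, and $\frac12\|x-p\|^2$ has derivative at most $-q(x)$ along its solutions. Both reach a global ESS from every interior state, for every $d$. $\triangleleft$

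## 4. Special classes of dynamics

### 4.1. *Scale-free dynamics*

Call $V$ *scale-free* if $V(x,t\pi)$ is a positive multiple of $V(x,\pi)$ for all $x$, $\pi$ and $t>0$. The BNN and Smith dynamics are examples. For such dynamics, the construction above works arbitrarily close to the ESS.

**Proposition 4.1.** *Let $n\ge5$ and $d\ge3$, and let $V$ be well-behaved and scale-free. Some symmetric $d$-player game has a global ESS that is not Lyapunov stable under $V$.*

**Proof.** Keep Steps 1 to 3 of the previous proof. Choose $\eta>0$ with $\eta T\le\tau_0/2$ and $\eta T\|c\|\le\delta_0$, and let $U=G-\eta S^2c$. By (5), $\langle e_0-x,U(x)\rangle=\eta S^3$, so $e_0$ is a global ESS.

Define $\xi,\zeta,\mu$ by (11), now with the constant $\tau=1/T$. For $x\ne e_0$, $\dot x$ is a positive multiple of
$$v=V\big(x,TU(x)/S^2\big)=V\big(x,\xi a+\zeta b-(\mu+\eta T)c\big).$$
Differentiating (11) shows that $(\dot\xi,\dot\zeta)$ is a positive multiple of $D_{-\tau}$. The bounds (12) still hold where $N=1$, so $N$ is rising there by $(*)$. Where $N\ge1$, the vector $TU(x)/S^2$ is within $\delta_0$ of $\Pi$. By (10), $\dot S>0$ wherever $N\ge1$ and $0<S\le\delta_0$.

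Start at $(1-\delta)e_0+\delta e_1$, for any $\delta\in(0,\delta_0)$. There $S=\delta$ and $\xi=T\ge1$. By Proposition 2.3(i), the solution stays in $\{S\ge\delta,\ N\ge1\}$. By Proposition 2.3(ii), $S$ eventually exceeds $\delta_0$. $\square$

Some restriction on $V$ is needed here. This explains why Theorem 3.2, which has none, concerns global convergence.

**Proposition 4.2.** *For every $n$, there is a well-behaved dynamic under which every ESS of every symmetric $d$-player game, for all $d\ge2$, is asymptotically stable.*

**Proof.** Let $r=\max_i\pi_i-\langle x,\pi\rangle$. Add $e^{-1/r}$ times the BNN field to the replicator field $x_i(\pi_i-\langle x,\pi\rangle)$, reading $e^{-1/r}$ as zero at $r=0$. The sum satisfies basic solvability. It vanishes if $r=0$ and has a positive inner product with $\pi$ if $r>0$, so it is well-behaved.

Near an ESS $p$, the function $\sum_ip_i\ln(p_i/x_i)$ has derivative $-q(x)+O(e^{-1/r})$, where $r=O(\|x-p\|)$. On a compact semialgebraic neighborhood of $p$ in $\Delta$, the polynomial $q$ is positive except at $p$. The Łojasiewicz inequality (Bochnak et al., 1998, Section 2.6) then gives $q(x)\ge\gamma\|x-p\|^m$ for some $\gamma,m>0$. Hence the derivative is negative for all $x\ne p$ near $p$, and the function is a strict Lyapunov function. $\square$

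### 4.2. *The Smith dynamic*

Sandholm (2010a) proved that every regular ESS is asymptotically stable under the Smith dynamic. Regularity cannot be removed, even with two players. In the example below, the mutants play a perturbed potential game on a cycle of four actions, in the spirit of Hofbauer and Swinkels (1996).

**Theorem 4.1.** *For all sufficiently small $\epsilon>0$, the state $e_0$ is a global ESS of the two-player game*
$$A=\begin{pmatrix}0&0&0&0&0\\0&-\epsilon&-1&-10&1\\0&1&-\epsilon&-1&-10\\0&-10&1&-\epsilon&-1\\0&-1&-10&1&-\epsilon\end{pmatrix}$$
*and is not Lyapunov stable under the Smith dynamic.*

**Proof.** Let $z=(x_1,\dots,x_4)$ and $s=\sum_iz_i$, and read the indices $1,\dots,4$ cyclically. Write $v_i=-U_i$, so that $v_0=0$ and
$$v_i=10z_{i+2}+z_{i+1}-z_{i-1}+\epsilon z_i\qquad(i=1,\dots,4).$$
Then $q(x)=\sum_iz_iv_i=20(z_1z_3+z_2z_4)+\epsilon\|z\|^2$, so $e_0$ is a global ESS. The dynamic is
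$$\dot z_i=(1-s)[-v_i]_++Q_i(z),\qquad Q_i(z)=\sum_{j=1}^4z_j[v_j-v_i]_+-z_i\sum_{j=0}^4[v_i-v_j]_+.$$
The map $Q$ is positively homogeneous of degree two.

Define the linear functions $\ell_i(z)=z_i-5z_{i+2}-4z_{i+3}$. For $\epsilon=0$,
$$v_3-v_1=2(\ell_1-\ell_2),\qquad v_4-v_2=2(\ell_1-\ell_4),\qquad v_i+v_{i+2}=10(z_i+z_{i+2}).$$
So if $\epsilon=0$ and $\ell_1=\max_i\ell_i$, then
$$v_3\ge v_1,\qquad v_4\ge v_2,\qquad v_3\ge5z_1,\qquad v_4\ge0.\tag{13}$$
The last two inequalities remain true for $\epsilon>0$.

STEP 1: *If $\epsilon=0$, $s=1$, $\ell_1=\max_i\ell_i\ge0$ and all $v_i\ge0$, then $\ell_1(Q(z))>0$.*

With $(\omega_0,\dots,\omega_4)=(0,1,0,-5,-4)$,
$$\ell_1(Q(z))=\sum_{i=1}^4\sum_{j=0}^4z_i[v_i-v_j]_+(\omega_j-\omega_i).$$
From $\ell_1\ge0$ we get $z_3\le z_1/5$ and $z_4\le z_1/4$. Hence $v_2\le10z_4\le\frac52z_1\le v_3/2$. Together with (13), this shows that the terms $(i,j)=(1,3),(2,3),(2,4)$ vanish.

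The other terms that can be negative are $(1,0),(1,2),(1,4),(4,3)$. Their sum is at least $-2z_1v_1-5z_1[v_1-v_4]_+-z_4v_4$. The terms $(3,0),(3,2),(4,0)$ sum to at least $\frac{15}2z_3v_3+4z_4v_4$. Thus
$$\ell_1(Q(z))\ge\tfrac{15}2z_3v_3+3z_4v_4-2z_1v_1-5z_1[v_1-v_4]_+.$$
Since $v_2\ge0$, we have $10z_4\ge z_1-z_3\ge\frac45z_1$. Also $v_4=10z_2+z_1-z_3\ge10z_2$. Therefore
$$2z_1v_1\le20z_1z_3+2z_1z_2\le20z_1z_3+\tfrac52z_4v_4,$$
and so
$$\ell_1(Q(z))\ge\tfrac12z_4v_4+\Big\{z_3\big(\tfrac{15}2v_3-20z_1\big)-5z_1[v_1-v_4]_+\Big\}.$$

The term in braces is nonnegative. If $v_1\le v_4$, this follows from $v_3\ge5z_1$. Otherwise $0<v_1-v_4\le10z_3-9z_2$. Then $z_2\le\frac29z_1$, so $v_3\ge\frac{88}9z_1$, and the term is at least $z_1z_3(\frac{220}3-20-50)\ge0$.

Finally, $z_1>0$, since otherwise $z=(0,1,0,0)$ and $\ell_2>\ell_1$. Both $10z_4$ and $v_4$ are at least $\frac45z_1$, so $z_4v_4>0$. This completes Step 1.

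STEP 2: A RISING BARRIER. There is $\kappa>0$ such that, for all $\epsilon\in[0,\kappa]$,
$$\ell_1(Q(z))+\kappa\sum_iQ_i(z)>0\quad\text{if }s>0,\ \ \ell_1=\max_i\ell_i\ge-\kappa s,\ \ \min_iv_i\ge-\kappa s.\tag{14}$$
Indeed, by homogeneity we may take $s=1$, and counterexamples with $\kappa\to0$ would have a limit point contradicting Step 1.

Fix such a $\kappa$ and any $\epsilon\in(0,\kappa]$, and let $B=\max_i(\ell_i+\kappa s)$. Consider a state with $s>0$ and $B\ge0$, and a piece attaining the maximum. By cyclic symmetry we may suppose that it is the first. Since $v_3,v_4\ge0$, its time derivative is
$$(1-s)\big((1+\kappa)[-v_1]_++\kappa[-v_2]_+\big)+\ell_1(Q(z))+\kappa\sum_iQ_i(z).$$
If $\min_iv_i\ge-\kappa s$, this is positive by (14). Otherwise it is at least $(1-s)\kappa^2s-Cs^2$ for a constant $C$. So there is $s_0\in(0,1)$ such that $B$ is rising wherever $B\ge0$ and $0<s\le s_0$.

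Start at $(1-\delta)e_0+\delta e_1$, for any $\delta\in(0,s_0)$. Initially $B>\delta$, and $B$ increases as long as $s\le s_0$. By Proposition 2.3(ii), the solution cannot stay in the compact set $\{B\ge\delta,\ s\le s_0\}$. Hence $s$ eventually exceeds $s_0$. $\square$

### 4.3. *The BNN dynamic*

In two-player games, the BNN dynamic lies between the TPD and the Smith dynamic. Part (i) below is known for interior ESS (Hofbauer, 2000) and for regular ESS (Sandholm, 2010a). Both parts use variants of the classical Lyapunov function for this dynamic, the sum of squared positive excess payoffs.

**Theorem 4.2.** *Consider the BNN dynamic in symmetric two-player games.*

*(i) Every ESS is asymptotically stable.*

*(ii) There is a game with a global ESS to which no solution from some nonempty open set of initial states converges.*

**Proof.** *(i)* Let $p$ be an ESS. Adding constants to the columns of $A$ changes neither $q$ nor the dynamic, so assume $p^\top A=0$. Then $q=-\langle x,Ax\rangle$, and the vector of excess payoffs is $g=Ax+q\mathbf 1$. Put
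$$f=[g]_+,\qquad\sigma=\langle\mathbf 1,f\rangle,\qquad z=x-p,\qquad y=f-\sigma p.$$
The dynamic is $\dot x=f-\sigma x$, that is, $\dot z=y-\sigma z$.

We work in a ball $\|z\|\le\rho$ on which $q\ge\gamma\|z\|^2$ and on which $f_i=0$ unless $i$ is a best response to $p$. On this ball,
$$\langle y,Ap\rangle=0,\qquad0\le q=\langle p,g\rangle\le\langle p,f\rangle\le\sigma.$$
The letter $C$ denotes constants that remain valid when $\rho$ is reduced. Define
$$\mu=q/\|p\|^2,\qquad r=f-\mu p,\qquad L=\tfrac12\|f\|^2-\tfrac12\mu^2\|p\|^2.$$

We first show that
$$\|y\|\le C\|r\|,\qquad\|r\|^2\le2L,\qquad2L\le C\|y\|^2.\tag{15}$$
The first inequality follows from $y=r-\langle\mathbf 1,r\rangle p$. The second follows from $2L-\|r\|^2=2\mu(\langle p,f\rangle-q)\ge0$. For the third, suppose that $g_i\ge0$ whenever $p_i>0$. Then $\langle p,f\rangle=q$, so $\mu p$ is the multiple of $p$ nearest to $f$, and $2L=\|r\|^2\le\|y\|^2$. Otherwise $f_i=0$ for some $i$ with $p_i>0$. Then $\|y\|\ge p_i\sigma$, while $2L\le\|f\|^2\le\sigma^2$.

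The function $L$ is $C^1$. We have $\dot q=\langle p,\dot g\rangle$, $\dot g=Af-\sigma g+(\sigma q+\dot q)\mathbf 1$ and $\langle r,g\rangle=2L$. Hence
$$\dot L=\langle r,\dot g\rangle=\langle f,Af\rangle-2\sigma L+\langle\mathbf 1,r\rangle(\sigma q+\dot q).$$
If $\sigma>0$, then $f/\sigma$ is a best response to $p$, and Proposition 2.1 gives
$$\langle f,Af\rangle=-\sigma^2q(f/\sigma)\le-\gamma\|y\|^2.$$
The resulting bound is trivial if $\sigma=0$. Next, differentiating $q=-\langle z,Ap\rangle-\langle z,Az\rangle$ gives
$$\sigma q+\dot q=\sigma\langle z,Az\rangle-\langle y,Az\rangle-\langle z,Ay\rangle.$$
Combining these facts with (15) and reducing $\rho$, we obtain $\gamma'>0$ such that
$$\dot L\le-\gamma'L+C\sigma\|z\|^2\sqrt L.$$

Suppose that the solution stays in the ball during $[0,t]$. Divide by $\sqrt{L+\eta}$, integrate, and let $\eta\downarrow0$. This gives
$$\int_0^t\sqrt L\le C\sqrt{L(0)}+C\int_0^t\sigma\|z\|^2.$$
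Here $\sqrt{L(0)}\le C\|z(0)\|$, because $f$ is Lipschitz and vanishes at $p$. Also, $\frac d{dt}\|z\|\le\|y\|-\sigma\|z\|$ almost everywhere. By (15),
$$\|z(t)\|+\int_0^t\sigma\|z\|\le C\|z(0)\|+C\int_0^t\sigma\|z\|^2.$$
Reducing $\rho$ so that $C\rho\le\frac12$, we get
$$\|z(t)\|+\tfrac12\int_0^t\sigma\|z\|\le C\|z(0)\|.$$
Thus solutions starting close enough to $p$ never leave the ball, and $p$ is Lyapunov stable. Since $\sigma\ge\gamma\|z\|^2$, these solutions satisfy $\int_0^\infty\|z\|^3<\infty$. As $z$ is Lipschitz in time, $z(t)\to0$.

*(ii)* Besides action $0$, take $m$ identical copies of each of three types of action. Let $z\in\mathbb R^3$ be the vector of total masses of the types, and $s=\sum_iz_i$. Action $0$ earns a constant $\eta>0$. Type $i$ earns $(Mz)_i=z_{i-1}-2z_{i+1}$, with cyclic indices. Since $\langle z,Mz\rangle\le0$, we have $\langle e_0-x,U(x)\rangle\ge\eta s$, so $e_0$ is a global ESS.

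The masses $(x_0,z)$ obey a closed equation on a simplex with four vertices. Divide its vector field by $m$, which does not alter the orbits. As $m\to\infty$ and $\eta\to0$, the result converges uniformly to the field given by
$$\dot z=f-\sigma z,\qquad f=[Mz-\langle z,Mz\rangle\mathbf 1]_+,\qquad\sigma=\langle\mathbf 1,f\rangle.$$
On the face $s=1$, this is the BNN dynamic of the rock-paper-scissors game $M$. There $\Gamma=\frac12\|f\|^2$ vanishes only at the barycenter, the unique equilibrium, and
$$\dot\Gamma=\langle\dot z,M\dot z\rangle-\sigma\|f\|^2=\tfrac12\|\dot z\|^2-\sigma\|f\|^2\ge\tfrac12\sigma^2\min_iz_i^2-\sigma^3.$$
The inequality holds because some $f_i$ is zero. So for small $\beta>0$, $\Gamma$ is rising at the points of this face where $\Gamma=\beta$.

Let $K=\{s\ge1-\delta,\ \Gamma(z/s)\ge\beta\}$. For small $\delta>0$, continuity shows that $\sigma>0$ on $K$, and that $\Gamma(z/s)$ is rising at the points of $K$ where it equals $\beta$. Where $s=1-\delta$, we have $\dot s=\sigma\delta>0$. By Proposition 2.3(i), $K$ is forward invariant for large $m$ and small $\eta$. It has nonempty interior and excludes $e_0$. $\square$

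## Appendix

**Proof of Proposition 2.1.** Let $Z$ be the set of $v\in\Delta$ such that $v_i=0$ for some $i$ with $p_i>0$. It is compact and does not contain $p$. Every $x\ne p$ can be written as $p+t(v-p)$ with $v\in Z$ and $t=\max_{i:p_i>0}(1-x_i/p_i)\in(0,1]$. We have
$$\frac{q(p+t(v-p))}{t^2}=\frac{\langle p-v,Ap\rangle}t-\langle v-p,A(v-p)\rangle.$$
This ratio is nonincreasing in $t$, since $p$ is a Nash equilibrium.

Choose $t_0\in(0,1]$ such that the ratio is positive at $t_0$ for all $v\in Z$. For a global ESS, take $t_0=1$. Let $2\gamma>0$ be its minimum over $Z$. For $t\le t_0$,
$$q(x)\ge2\gamma t^2\ge\gamma\|x-p\|^2.$$
This covers all $x$ within $\rho=t_0\operatorname{dist}(p,Z)$ of $p$, and all of $\Delta$ if $t_0=1$. If $x$ is a best response to $p$, then $q(p+t(x-p))=t^2q(x)$, and taking $t$ small gives the inequality at $x$. $\square$

**Proof of Proposition 2.2.** (i) Expand $\|(w-y)+(y-p)\|^2$. The last term is nonnegative because the projection satisfies $\langle w-y,v-y\rangle\le0$ for all $v\in\Delta$.

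(ii) We can write
$$\Phi(w)=\max_{v\in\Delta}\big\{\langle w,v-p\rangle+\tfrac12\|p\|^2-\tfrac12\|v\|^2\big\},$$
with the maximum attained at $P(w)$. Hence, for every $h\in\mathbb R^n$,
$$\langle h,P(w)-p\rangle\le\Phi(w+h)-\Phi(w)\le\langle h,P(w+h)-p\rangle.$$
The claim follows from continuity of $P$.

(iii) Both $\Phi$ and its gradient vanish at $w^*$, and the gradient is Lipschitz with constant one. Integrate along the segment from $w^*$ to $w$. $\square$

**Proof of Proposition 2.3.** (i) Suppose that a solution is in $K$ at time $t$. A constraint that is slack at $t$ stays slack for a short time. For a binding constraint, a piece attaining the maximum is strictly increasing just after $t$. So the solution stays in $K$ for some time after $t$. As $K$ is closed, it stays forever.

For each piece of $B_j$, the set of points of $K$ at which both that piece and $B_j$ equal $b_j$ is compact. The derivative of the piece has a positive lower bound on this set. Hence the hypothesis survives uniformly small changes of $f$.

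(ii) By the same compactness argument, the right derivative of the barrier along a solution has a positive lower bound while the solution is in the set. The barrier is bounded on the set, so the solution must leave it. $\square$

## References

BOCHNAK, J., COSTE, M., ROY, M.-F., (1998). *Real Algebraic Geometry*. Springer, Berlin.

BROWN, G., VON NEUMANN, J., (1950). Solutions of games by differential equations. *Annals of Mathematics Studies* 24, 73–79.

FRIEDMAN, D., (1991). Evolutionary games in economics. *Econometrica* 59, 637–666.

FRIESZ, T., BERNSTEIN, D., MEHTA, N., TOBIN, R., GANJALIZADEH, S., (1994). Day-to-day dynamic network disequilibria and idealized traveler information systems. *Operations Research* 42, 1120–1136.

HART, S., MAS-COLELL, A., (2003). Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review* 93, 1830–1836.

HOFBAUER, J., (2000). From Nash and Brown to Maynard Smith: equilibria, dynamics and ESS. *Selection* 1, 81–88.

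HOFBAUER, J., SANDHOLM, W., (2009). Stable games and their dynamics. *Journal of Economic Theory* 144, 1665–1693.

——— (2011). Survival of dominated strategies under evolutionary dynamics. *Theoretical Economics* 6, 341–377.

HOFBAUER, J., SCHUSTER, P., SIGMUND, K., (1979). A note on evolutionary stable strategies and game dynamics. *Journal of Theoretical Biology* 81, 609–612.

HOFBAUER, J., SWINKELS, J., (1996). A universal Shapley example. Unpublished manuscript.

MAYNARD SMITH, J., PRICE, G., (1973). The logic of animal conflict. *Nature* 246, 15–18.

MERTIKOPOULOS, P., SANDHOLM, W., (2016). Learning in games via reinforcement and regularization. *Mathematics of Operations Research* 41, 1297–1324.

——— (2018). Riemannian game dynamics. *Journal of Economic Theory* 177, 315–364.

MERTIKOPOULOS, P., VIOSSAT, Y., (2022). Survival of dominated strategies under imitation dynamics. arXiv:2209.08416.

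MILLER, K., FUMAROLA, F., (2012). Mathematical equivalence of two common forms of firing rate models of neural networks. *Neural Computation* 24, 25–31.

ROBINSON, S., (1992). Normal maps induced by linear transformations. *Mathematics of Operations Research* 17, 691–714.

SANDHOLM, W., (2005). Excess payoff dynamics and other well-behaved evolutionary dynamics. *Journal of Economic Theory* 124, 149–170.

——— (2010a). Local stability under evolutionary game dynamics. *Theoretical Economics* 5, 27–50.

——— (2010b). *Population Games and Evolutionary Dynamics*. MIT Press, Cambridge, Massachusetts.

SANDHOLM, W., DOKUMACI, E., LAHKAR, R., (2008). The projection dynamic and the replicator dynamic. *Games and Economic Behavior* 64, 666–683.

SMITH, M.J., (1984). The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov. *Transportation Science* 18, 245–252.

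TAYLOR, P., JONKER, L., (1978). Evolutionarily stable strategies and game dynamics. *Mathematical Biosciences* 40, 145–156.

TSAKAS, E., VOORNEVELD, M., (2009). The target projection dynamic. *Games and Economic Behavior* 67, 708–719.

XIA, Y., WANG, J., (2000). On the stability of globally projected dynamical systems. *Journal of Optimization Theory and Applications* 106, 129–150.

ZUSAI, D., (2020). Gains in evolutionary dynamics: a unifying and intuitive approach to linking static and dynamic stability. arXiv:1805.04898.
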